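# A Short Proof of the Cascade Excess Risk Bound for Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical classification under the tree-distance loss can be reduced to classification with a reject option, with one reject option problem for each level of the hierarchy. The main theorem of Ramaswamy, Tewari and Agarwal (2015a) turns excess risk bounds for these problems into an excess risk bound for the tree-distance loss. We give a short proof of this theorem, with the same hypotheses and the same constant. The tree-distance regret is a sum over the edges of one path, and each edge can be charged directly to one level. The proof needs neither a recursion over truncated trees nor a description of the Bayes optimal classifier. The same argument gives the bounds for the OvA-Cascade algorithm, one of which needs a correction on unbalanced trees.

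## 1. Introduction

The labels of a classification problem often form a tree, as with the topics of a web directory or the categories of a patent office. A standard way to score a prediction is then its distance in the tree from the true label (Sun & Lim, 2001; Dekel et al., 2004). See Silla Jr. & Freitas (2011) for a survey.

Consistency for this loss was studied by Ramaswamy, Tewari & Agarwal (2015a), whom we cite as RTA. Their *cascade* trains, for each level of the tree, a classifier that may abstain, and follows the deepest classifier that does not. Their main result, Theorem 4, bounds the tree-distance regret of the cascade by its surrogate regret. Their proof first identifies the Bayes optimal classifier. It then sets up a truncated tree-distance problem at every level, each with its own optimal prediction, and derives a recursion between consecutive regrets by an analysis of three cases (their Equations 9–19).

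Later work has treated other losses and surrogates. Mekala et al. (2018) find the Bayes optimal classifier for asymmetric tree distances by summing risk differences along paths. Cao et al. (2024) generalize the tree-distance loss and derive a different class of surrogates from a representation of that loss and its regret. Frongillo & Waggoner (2021) prove linear regret bounds for polyhedral surrogates, but they assume calibration, and the components of a cascade need not be polyhedral. We know of no proof of the cascade bound other than the recursive one.

Our ingredients are not new. The path identity in Lemma 2 is classical in the theory of tree medians (see Goldman, 1971). It is used by Mekala et al. (2018), and its one-edge form appears in RTA. Comparisons between predicting and abstaining appear in RTA's Equations 10 and 18. What we add is a rule that charges each edge to a level, which removes the recursion. The results are as follows:

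- We prove RTA's Theorem 4 in full generality. The whole proof consists of Lemma 2, Lemma 3 and one chain of inequalities, and it uses no outside result.
- We recover the Bayes optimal classifier from Lemma 2. The main proof does not use it.
- We bound the regret of OvA-Cascade for arbitrary thresholds, without importing a reject option bound.
- We show that a level-dependent constant in RTA's Lemma 3 and Theorem 6 is too small on some trees, and we correct it.

## 2. Preliminaries

Let $\mathcal X$ be an instance space and let $H$ be a rooted tree on the label set $[n]$, with $n\ge 2$. Each edge $e$ has a finite length $w_e>0$. The *tree-distance loss* $\ell^H(y,t)$ is the length of the path from $y$ to $t$, and $\operatorname{diam}(H)=\max_{y,t}\ell^H(y,t)$. All functions are assumed measurable.

For a nonnegative real-valued loss $\ell$, discrete or surrogate, and $(X,Y)\sim D$, the *regret* of a model $g$ is

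$$\mathbf R^{\ell}_D[g]=\mathbf E\,\ell(Y,g(X))-\inf_{g'}\mathbf E\,\ell(Y,g'(X)).$$

Under a fixed label distribution, the *risk* of a prediction is its expected loss, and its *conditional regret* is its risk minus the least possible risk. When there are finitely many predictions, a best one can be chosen at each $x$. The regret is then the expectation over $X$ of the conditional regret.

### 2.1. Conventions and Notations

The level $\operatorname{lev}(y)$ of a node is the number of edges between it and the root, and $h$ is the largest level. The level $\operatorname{lev}(e)$ of an edge is that of its deeper endpoint. We write

$$\begin{aligned}
T(y)&=\text{the set of descendants of } y, \text{ including } y,\\
N_{\le j}&=\{y:\operatorname{lev}(y)\le j\},\\
\operatorname{anc}_j(y)&=\text{the first node of } N_{\le j} \text{ on the path from } y \text{ to the root}.
\end{aligned}$$

For a distribution $p$ on $[n]$, let $p(B)=\sum_{y\in B}p_y$. The tree-distance risk of $t$ is $L_p(t)=\sum_y p_y\,\ell^H(y,t)$.

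## 3. Bayes Optimal Classifier and the Path Identity

In this section we recall the form of the optimal prediction and give the identity behind it.

**Theorem 1** (RTA, Theorem 1). *For every distribution $p$ on $[n]$ there is a node $y^\ast$ with $p(T(y^\ast))\ge\frac12$ and $p(T(c))\le\frac12$ for all children $c$ of $y^\ast$. Every such node minimizes $L_p$. Hence predicting such a node for the conditional label distribution at each $x$ gives zero $\ell^H$-regret.*

The proof is in Section B.1. For the main theorem we need only the following lemma.

**Lemma 2.** *Fix a node $\hat y$. Deleting an edge $e$ splits $H$ into two components; let $B_e$ be the one that does not contain $\hat y$. Then for all $p$ and $t$,*

$$L_p(\hat y)-L_p(t)=\sum_{e\in\operatorname{path}(\hat y,t)}w_e\,\bigl(2p(B_e)-1\bigr).\tag{1}$$

*Proof.* Walk from $\hat y$ to $t$. Crossing $e$ brings us closer by $w_e$ to every label in $B_e$ and takes us farther by $w_e$ from every other label. So $L_p$ drops by $w_e\,(2p(B_e)-1)$. Sum over the steps. $\square$

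## 4. Classification with a Reject Option

A classifier with a reject option returns either a class or the symbol $\perp$. The *abstain loss* $\ell^{?}$ is $0$ for the correct class, $1$ for a wrong class and $\frac12$ for $\perp$. Thus the risk of a class is the probability that it is wrong, and the risk of $\perp$ is $\frac12$.

The hierarchy gives one such problem for each $j\in[h]$. The *level-$j$ problem* has class set $N_{\le j}$ and true label $\operatorname{anc}_j(Y)$. For $(X,Y)\sim D$, we write $D_j$ for the distribution of $(X,\operatorname{anc}_j(Y))$.

## 5. Excess Risk Bound for the Cascade Surrogate

In this section we recall RTA's construction and prove the main theorem.

For each $j\in[h]$, take a surrogate $\psi^j:N_{\le j}\times\mathbb R^{d_j}\to\mathbb R_+$ and a predictor $\Upsilon_j:\mathbb R^{d_j}\to N_{\le j}\cup\{\perp\}$. Put $d=\sum_j d_j$ and split $\mathbf u\in\mathbb R^d$ into blocks $\mathbf u_j\in\mathbb R^{d_j}$. The *cascade surrogate* is

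$$\psi^{\rm cas}(y,\mathbf u)=\sum_{j=1}^h\psi^j(\operatorname{anc}_j(y),\mathbf u_j).$$

Write $v_j=\Upsilon_j(\mathbf u_j)$ for the answer at level $j$, and let $v_0$ be the root. The *cascade predictor* is

$$\Upsilon^{\rm cas}(\mathbf u)=v_k,\qquad\text{where } k=\max\{0\le j\le h: v_j\neq\perp\}.$$

The next lemma contains the reduction. It makes no assumption on the surrogates or predictors.

**Lemma 3.** *Fix $p$ and $\mathbf u$, and let $\hat y=\Upsilon^{\rm cas}(\mathbf u)$. Let $r_j$ be the conditional abstain regret of $v_j$ in the level-$j$ problem when $Y\sim p$. Then*

$$L_p(\hat y)-\min_t L_p(t)\le 2\operatorname{diam}(H)\cdot\max_{j\in[h]}r_j .$$

*Proof.* The edge lengths in (1) sum to at most $\operatorname{diam}(H)$. So it suffices to show that every edge $e$ satisfies

$$p(B_e)-\tfrac12\le r_{\max\{k,\,\operatorname{lev}(e)\}}.\tag{2}$$

1. Suppose $\operatorname{lev}(e)\le k$. The climb from $Y$ to $\operatorname{anc}_k(Y)$ does not cross $e$, so the answer $v_k=\hat y$ is wrong whenever $Y\in B_e$. Its risk is therefore at least $p(B_e)$, while abstaining has risk $\frac12$. This gives (2).

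2. Suppose $\operatorname{lev}(e)=j>k$, and let $c$ be the deeper endpoint of $e$. Since $\operatorname{lev}(\hat y)\le k$, we have $B_e=T(c)$. The answer $v_j=\perp$ has risk $\frac12$, while answering $c$ has risk $1-p(B_e)$. This gives (2). $\square$

Averaging over instances now gives the main theorem.

**Theorem 4** (RTA, Theorem 4). *Let $C>0$. Suppose that for every $j\in[h]$, every distribution $Q$ on $\mathcal X\times N_{\le j}$ and every $\mathbf f_j:\mathcal X\to\mathbb R^{d_j}$,*

$$\mathbf R^{\ell^{?}}_{Q}[\Upsilon_j\circ\mathbf f_j]\le C\cdot\mathbf R^{\psi^j}_{Q}[\mathbf f_j].$$

*Then for every distribution $D$ on $\mathcal X\times[n]$ and every $\mathbf f:\mathcal X\to\mathbb R^d$,*

$$\mathbf R^{\ell^H}_D[\Upsilon^{\rm cas}\circ\mathbf f]\le 2C\operatorname{diam}(H)\cdot\mathbf R^{\psi^{\rm cas}}_D[\mathbf f].$$

*Proof.* Apply Lemma 3 at each $x$, with $\mathbf u=\mathbf f(x)$ and $p$ the conditional label distribution. Bound the maximum by the sum, take expectations and use the hypothesis:

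$$\frac{\mathbf R^{\ell^H}_D[\Upsilon^{\rm cas}\circ\mathbf f]}{2\operatorname{diam}(H)}\le\sum_{j=1}^h\mathbf R^{\ell^{?}}_{D_j}[\Upsilon_j\circ\mathbf f_j]\le C\sum_{j=1}^h\mathbf R^{\psi^j}_{D_j}[\mathbf f_j]=C\cdot\mathbf R^{\psi^{\rm cas}}_D[\mathbf f].$$

The equality holds because each summand of $\psi^{\rm cas}$ depends on its own block, so the infimum over $\mathbf f$ splits over the blocks. $\square$

This completes the proof of the main theorem. The rest of the paper treats RTA's other bounds.

## 6. Bounds for the OvA-Cascade Algorithm

OvA-Cascade is the cascade in which $\mathbf u_j$ has one coordinate $u_{j,i}$ for each $i\in N_{\le j}$, and

$$\psi^j(y,\mathbf u_j)=(1-u_{j,y})_++\sum_{i\neq y}(1+u_{j,i})_+ .$$

Here $(a)_+=\max\{a,0\}$. Given a threshold $\tau_j\in(-1,1)$, the predictor $\Upsilon_j$ returns a class with the largest coordinate if that coordinate exceeds $\tau_j$, and returns $\perp$ otherwise.

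For this cascade it pays to record how much length is charged to each level. Define

$$\delta_j=\max_{y,y'\in N_{\le j}}\ell^H(y,y'),\qquad \beta_j=\max_{\operatorname{lev}(e)=j}w_e .$$

Note that $0<\beta_j\le\delta_j\le\operatorname{diam}(H)$.

**Theorem 5.** *For all thresholds $\tau_j\in(-1,1)$ and all $D$ and $\mathbf f$, OvA-Cascade satisfies*

$$\mathbf R^{\ell^H}_D[\Upsilon^{\rm cas}\circ\mathbf f]\le K\cdot\mathbf R^{\psi^{\rm cas}}_D[\mathbf f],\qquad K=\max_{j\in[h]}\max\Bigl\{\frac{\delta_j}{1+\tau_j},\ \frac{\beta_j}{1-\tau_j}\Bigr\}.$$

The factors $1\pm\tau_j$ are those of the reject option bound of Ramaswamy et al. (2015b), which RTA quote. We derive them directly in Section B.2.

**Corollary 6.** *The constant $K$ satisfies the following.*

*a. For all thresholds, $K\le\operatorname{diam}(H)/(1-\max_j|\tau_j|)$.*

*b. If $\tau_j=\frac{\delta_j-\beta_j}{\delta_j+\beta_j}$ for all $j$, then $K=\frac12\max_j(\delta_j+\beta_j)$.*

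*c. If all edges have length $1$, then $K\le 2h$ for $\tau_j=0$, and $K\le h+\frac12$ for $\tau_j=\frac{2j-1}{2j+1}$.*

Parts (a) and (c) are RTA's Corollaries 5 and 7. The same bookkeeping shows that *every* cascade satisfies

$$\mathbf R^{\ell^H}_D[\Upsilon^{\rm cas}\circ\mathbf f]\le\sum_{j=1}^h2\delta_j\cdot\mathbf R^{\ell^{?}}_{D_j}[\Upsilon_j\circ\mathbf f_j].\tag{3}$$

Part (b) and (3) are RTA's Theorem 6 and Lemma 3, with one change. In place of $\delta_j$, RTA use the largest distance $\alpha_j$ between nodes of level *exactly* $j$. The two agree, for instance, when all edges have length $1$, all leaves have level $h$, and the root has at least two children. In general the statements with $\alpha_j$ are false, as the following example shows.

**Example 1.** Let all edges have length $1$. The root has children $a,b$; the node $b$ has children $b_1,b_2$; the node $a$ has one child $a_1$; and $a_1$ has children $c_1,c_2$. Then $(\alpha_1,\alpha_2,\alpha_3)=(2,4,2)$. RTA's Theorem 6 prescribes the thresholds $(\frac13,\frac35,\frac13)$ and asserts the constant $\frac52$.

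Take a single instance with $p_{b_1}=p_{b_2}=\frac12$. Set $u_{1,b}=1$, $u_{3,c_1}=\frac12$, and all other coordinates to $-1$.

- The three levels answer $b,\perp,c_1$. The cascade predicts $c_1$, whose tree-distance regret is $5-1=4$.
- Every coordinate except $u_{3,c_1}$ minimizes its hinge risk, and the surrogate regret is $\frac32$. The bound in RTA's Theorem 6 is $\frac{15}{4}<4$.
- The abstain regrets are $0,0,\frac12$. The bound in RTA's Lemma 3 is $2<4$.

RTA's supplement also restates their Theorem 4 with $\alpha_h$ in place of $\operatorname{diam}(H)$. With all thresholds $0$, the answers above are unchanged and the hypothesis holds with $C=\frac12$ (RTA, Theorem 2). That variant then gives the bound $3<4$, so it fails too.

The cause is RTA's Equation 11, which bounds a distance by $\alpha_j$ although the two nodes may have level less than $j$. The statement of Theorem 4 in their main text uses the diameter, and it is the one proved in Section 5.

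## 7. Conclusion

The cascade bound rests on one rule. If the cascade stops at level $k$, then level $k$ pays for the edges of level at most $k$, and each deeper edge is paid for by the abstention at its own level. The path identity uses the fact that each edge splits the labels in two. It would be interesting to find a similar rule for other graph metrics that are sums of cuts.

---

# Supplementary Material

Nothing below is used in the proof of Theorem 4.

## A. Additional Notation and Setup

**Length charged to each level.** Let $k$ and $\hat y$ be as in Section 5. The path from $\hat y$ to any node $t$ first climbs and then descends, and it starts in $N_{\le k}$. Its edges of level at most $k$ therefore form an initial segment inside $N_{\le k}$, and all remaining edges descend. Hence:

- the edges of level at most $k$ have total length at most $\delta_k$;
- for each $j>k$ there is at most one edge of level $j$, and its length is at most $\beta_j$.

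If $k=0$ there are no edges of the first kind, and terms with index $k$ below are omitted.

**Hinge regret.** The following computation is standard (see Bartlett et al., 2006). For $q\in[0,1]$, let

$$\phi_q(u)=q(1-u)_++(1-q)(1+u)_+,\qquad \rho(q,u)=\phi_q(u)-\min_{u'}\phi_q(u')\ge0 .$$

The minimum is attained at $u'=1$ if $q\ge\frac12$ and at $u'=-1$ otherwise. Since $(a)_+\ge a$, we have $\phi_q(u)\ge1+(1-2q)u$. Subtracting $\phi_q(-1)=2q$ or $\phi_q(1)=2(1-q)$ gives, for all $q$ and $u$,

$$\rho(q,u)\ge(1-2q)(1+u),\qquad\rho(q,u)\ge(2q-1)(1-u).\tag{4}$$

## B. Proofs

### B.1. Proof of Theorem 1

The subtree of the root has mass $1$. So there is a deepest node whose subtree has mass at least $\frac12$, and it has both required properties. Breaking ties by index makes this choice measurable in $p$.

Now let $y^\ast$ be any node with these properties. Each component left after deleting $y^\ast$ is either $T(c)$ for a child $c$, or the complement of $T(y^\ast)$. Each therefore has mass at most $\frac12$. Apply Lemma 2 with $\hat y=y^\ast$. Every $B_e$ is connected and avoids $y^\ast$, so it lies in one of these components. No term of (1) is positive, and so $L_p(y^\ast)\le L_p(t)$ for all $t$. $\square$

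### B.2. Proof of Theorem 5

Fix $p$ and $\mathbf u$, and let $q_{j,i}=p(\{y:\operatorname{anc}_j(y)=i\})$. The surrogate risk is $\sum_{j,i}\phi_{q_{j,i}}(u_{j,i})$. So the conditional surrogate regret is $\sum_j s_j$, where $s_j=\sum_i\rho(q_{j,i},u_{j,i})$. We claim that every edge $e$ satisfies

$$2p(B_e)-1\le\begin{cases}s_k/(1+\tau_k)&\text{if }\operatorname{lev}(e)\le k,\\ s_j/(1-\tau_j)&\text{if }\operatorname{lev}(e)=j>k.\end{cases}\tag{5}$$

We may assume the left side is positive. The cases are those of Lemma 3.

1. If $\operatorname{lev}(e)\le k$, then $q_{k,\hat y}\le1-p(B_e)$. Also $u_{k,\hat y}>\tau_k$, because level $k$ answers $\hat y$. The first inequality in (4) gives $s_k\ge(2p(B_e)-1)(1+\tau_k)$.

2. If $\operatorname{lev}(e)=j>k$ and $c$ is the deeper endpoint of $e$, then $q_{j,c}=p(B_e)$. Also $u_{j,c}\le\tau_j$, because level $j$ abstains. The second inequality in (4) gives $s_j\ge(2p(B_e)-1)(1-\tau_j)$.

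Substituting (5) into (1) and using the length bounds of Section A, we get

$$L_p(\hat y)-\min_tL_p(t)\le\frac{\delta_k\,s_k}{1+\tau_k}+\sum_{j>k}\frac{\beta_j\,s_j}{1-\tau_j}\le K\sum_{j=1}^hs_j .$$

Apply this at each $x$ and take expectations. The minimizers $\pm1$ from Section A are measurable in $x$, so the expectation of $\sum_js_j$ is $\mathbf R^{\psi^{\rm cas}}_D[\mathbf f]$. $\square$

### B.3. Proof of Corollary 6

For (a), use $\beta_j\le\delta_j\le\operatorname{diam}(H)$ and $1\pm\tau_j\ge1-|\tau_j|$. For (b), both fractions at level $j$ equal $\frac12(\delta_j+\beta_j)$. For (c), we have $\delta_j\le2j$ and $\beta_j=1$. Both fractions are then at most $2j$ when $\tau_j=0$, and at most $j+\frac12$ when $\tau_j=\frac{2j-1}{2j+1}$. $\square$

### B.4. Proof of Inequality (3)

Substituting (2) into (1) and using the length bounds of Section A, we get

$$L_p(\hat y)-\min_tL_p(t)\le2\delta_kr_k+\sum_{j>k}2\beta_jr_j\le\sum_{j=1}^h2\delta_jr_j .$$

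Taking expectations over $X$ gives (3). $\square$
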